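\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\def\sX{{\mathsf X}}
\def\sU{{\mathsf U}}
\def\cF{{\mathcal F}}
\def\cP{{\mathcal P}}
\def\cV{{\mathcal V}}
\def\E{\mathbb{E}}
\def\Pb{\mathbb{P}}
\def\Reals{\mathbb{R}}
\def\one{\mathbf{1}}
\def\ba{\mathbf{a}}
\def\by{\mathbf{y}}
\def\bd#1{\boldsymbol{#1}}
\def\ave#1{\langle #1 \rangle}
\def\sgn{\operatorname{sgn}}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Act locally, lose globally: the limits of the value-function approach\\ to online Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard way to control a Markov decision process (MDP) with arbitrarily changing costs is to place an online learner at each state and feed it the $Q$-values of that state. Guan, Raginsky and Willett developed this idea into a general method of algorithm design. The resulting regret bounds grow with the mixing time $\tau$, and one may hope that better learners would remove this dependence. This paper shows that they cannot. For every $\eps>0$ we construct a family of two-action MDPs on one finite state space, indexed by $\tau$, whose minimax regret over $T$ steps is $O(\sqrt T)$ uniformly in $\tau$. On this family, every choice of per-state learners has regret $\Omega(\min\{\sqrt{\tau T},T^{1-\eps}\})$, even if each learner is tailored to its state and to the transition law. If the learners use only differences of $Q$-values, the bound becomes $\Omega(\min\{\tau\sqrt T,T^{1-\eps}\})$. The rate $\tau\sqrt T$ is optimal: we show that exponential weights attains it in every uniformly mixing MDP.
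\end{abstract}

\section{Introduction}

In an online Markov decision process \cite{EvenDar,Yu}, an agent steers a finite-state system with a known transition law. The costs form an arbitrary sequence, and each cost function is disclosed after the agent has acted. The agent's regret is its total cost minus that of the best stationary policy in hindsight. It is customary to assume that all stationary policies mix on a common time scale $\tau$.

Building on the relaxations of Rakhlin et al.~\cite{RSS}, Guan, Raginsky and Willett \cite{GRW} organized the algorithms for this problem into two families. The {\em convex-analytic approach} runs one learner over the state-action polytope, as in \cite{Zimin,Dick}. The {\em value-function approach} runs a separate learner at each state, whose losses are the $Q$-values of the current policy at that state. Any admissible relaxation may be used to design these learners. Exponential weights gives the algorithm of Even-Dar et al.~\cite{EvenDar}, with regret $O(\tau^2\sqrt{T\log|\sU|})$ for an action space $\sU$ \cite[Theorem~3]{GRW}. A different tuning replaces $\tau^2$ by $\tau^{3/2}$ \cite{Neu}.

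Better dependence on $\tau$ is available outside this family. Working over the polytope, Cardoso et al.~\cite{Cardoso} obtain $\sqrt{\tau T}$ up to logarithms of $T$ and of the size of the MDP. For a class of communicating MDPs, Chandrasekaran and Tewari \cite{CT} obtain $O(\sqrt T)$ with no mixing assumption. It is therefore natural to ask whether the value-function approach could do as well with better relaxations, at least when there are few states.

The closest earlier work concerns episodic problems. Jonckheere et al.~\cite{JMS} give upper bounds for black-box learners fed with advantages. Li and Tsuchiya \cite{LT} and Schlisselberg et al.~\cite{SCM} reduce the dependence of per-state methods on the episode length by modifying the values that are passed between states. In the negative direction, Audibert et al.~\cite{ABL} show that exponential weights is suboptimal for combinatorial decision sets. These results concern the factor in front of $\sqrt T$. We know of no published lower bound that separates all per-state learners from unrestricted strategies in the model of \cite{GRW}. We prove one, and the separation it gives is in the exponent of $T$, on a state space of fixed size.

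Section~\ref{sec:setup} defines the class of strategies. Section~\ref{sec:lower} presents the MDPs and the lower bound. Section~\ref{sec:upper} gives two upper bounds, and Section~\ref{sec:end} lists what remains open. The proofs are in the Appendix.

\subsection{Summary of contributions}

\begin{enumerate}
\item For each $J\ge1$ we construct MDPs with two actions and at most $2\cdot61^J$ states. On them, every strategy assembled from per-state learners has regret at least a constant times $\min\{\sqrt{\tau T},T^{1-1/(2J+2)}\}$. The minimax regret is $O(\sqrt T)$, and both constants depend only on $J$. For large $\tau$, 93 states already separate $T^{3/4}$ from $\sqrt T$.
\item If the learners ignore additive constants in their losses, then $\sqrt{\tau T}$ can be replaced by $\tau\sqrt T$. This covers both value-function algorithms derived in \cite{GRW}.
\item We lower the bound for exponential weights to $30\tau\sqrt{T\log|\sU|}$. Thus the factor $\tau^2$ in \cite[Theorem~3]{GRW} can be improved to $\tau$, and no learner of the kind in item~2 improves it further.
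\end{enumerate}

\subsection{Notation}

The state space $\sX$ and the action space $\sU$ are finite, and $\cP(\sU)$ is the set of distributions on $\sU$. The transition law is $K(y|x,u)$, and $Kv(x,u)=\sum_yK(y|x,u)v(y)$. A stationary policy $P(u|x)$ induces a kernel $K_P$ on $\sX$, with invariant distribution $\pi_P$. We write $\mu\otimes P(x,u)=\mu(x)P(u|x)$ and use $\ave{\cdot,\cdot}$ for expectations and inner products. Logarithms are natural.

\section{Problem formulation}\label{sec:setup}

We use the model of \cite{GRW} with the cost class $\cF=[-1,1]^{\sX\times\sU}$. The MDP is {\em uniformly mixing} with parameter $\tau\ge1$: for all policies $P$ and state distributions $\mu,\mu'$,
\begin{equation}\label{eq:mix}
\|\mu K_P-\mu'K_P\|_1\le\beta\|\mu-\mu'\|_1,\qquad \beta=e^{-1/\tau}.
\end{equation}
The environment fixes $\bd f=(f_1,\dots,f_T)\in\cF^T$ in advance. A strategy $\bd\gamma$ chooses a policy $P_t$ as a function of $f_1,\dots,f_{t-1}$, and the action $U_t$ is drawn from $P_t(\cdot|X_t)$. If $\mu_t$ is the law of the state $X_t$, the steady-state regret is
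\[
R(\bd\gamma,\bd f)=\sum_{t=1}^T\ave{\mu_t\otimes P_t,f_t}-\min_P\sum_{t=1}^T\ave{\pi_P\otimes P,f_t}.
\]
Replacing $\mu_t$ by $\pi_{P_t}$ gives the {\em stationarized regret}, which is the quantity that the relaxations of \cite{GRW} bound.

\subsection{Local strategies}

The $Q$-function $Q_{P,f}$ is the unique solution of the normalized Poisson equation
\begin{equation}\label{eq:poisson}
Q=f-\ave{\pi_P\otimes P,f}+Kv,\qquad v(x)=\sum_uP(u|x)Q(x,u),\qquad\ave{\pi_P,v}=0.
\end{equation}
It is the function used in \cite{EvenDar} and \cite[Section~4.1]{GRW}.

\begin{definition}
A strategy is {\em local} if there are Borel maps $\phi_{x,t}:(\Reals^\sU)^{t-1}\to\cP(\sU)$ such that
\[
P_t(\cdot|x)=\phi_{x,t}\big(Q_{P_1,f_1}(x,\cdot),\dots,Q_{P_{t-1},f_{t-1}}(x,\cdot)\big)\qquad\text{for all }x,t.
\]
It is {\em shift-invariant} if, in addition, adding a constant vector to any argument of $\phi_{x,t}$ leaves its value unchanged.
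\end{definition}

The maps may depend on $K$ and $T$, and they need not be efficient, slowly varying or derived from a relaxation. A relaxation yields a shift-invariant strategy whenever adding a constant to a past loss changes it by a constant. This holds for the exact conditional value of the game at a state, for the conditional sequential Rademacher complexity, and for the exponential weights and lazy relaxations of \cite{GRW}. Every learner fed with the advantages $Q(x,u)-v(x)$ is also shift-invariant. For such strategies the normalization in \eqref{eq:poisson} is immaterial.

\subsection{Major challenges}

With two actions, the learner at $x$ sees the value $v(x)$ and the {\em gap} $Q(x,1)-Q(x,0)$. We want to hide a small preference for one action under large noise in the gap. There are two obstacles.

First, large gaps require the agent's policy to mix slowly. In our MDPs the agent can move quickly between all the states at which its action matters, which is why the minimax regret is small. The environment has to induce the learners to slow the system down themselves.

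Second, the learners can communicate. By changing their policies they can make large noise impossible, and other learners may read its absence as a message. They can even agree on when to do this, because their $Q$-values are strongly correlated. The environment has to withhold noise when necessary without revealing anything by doing so.

\section{The lower bound for local strategies}\label{sec:lower}

\subsection{Nested rings}

Let $\sU=\{0,1\}$, and describe a policy by $p(x)=P(1|x)$. We first define a deterministic next-state map $\Gamma$.

A {\em ring of depth $0$} is a single state $g$, called its {\em gate}, with $\Gamma(g,0)=g$. A {\em ring of depth $\ell\ge1$} has a gate $g$, thirty {\em junctions} $d_1,\dots,d_{30}$, and sixty disjoint rings of depth $\ell-1$. These sixty rings have gates $g_{i,u}$, where $1\le i\le30$ and $u\in\sU$, and the two with index $i$ are the {\em children} of $d_i$. With $d_{31}=g$, we set
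\[
\Gamma(g,0)=d_1,\qquad\Gamma(d_i,u)=g_{i,u},\qquad\Gamma(g_{i,u},1)=d_{i+1}.
\]
So action $0$ at a gate starts a lap of its ring, and action $1$ leaves the ring. The junctions of a ring always mean its own thirty junctions.

Take one ring of depth $J\ge1$, the {\em top ring}, and let action $1$ at its gate have the same effect as action $0$. Call the states constructed so far {\em ring states}. They form a strongly connected graph. Add a state $z$ with $\Gamma(z,u)=z$. Let $n$ be the number of states including $z$, and let $\lambda$ be the uniform distribution on them. Finally, add the initial state $o$. The MDP $K_{J,\tau}$ is given by
\[
K(\cdot|o,u)=\lambda,\qquad K(\cdot|x,u)=\beta\,\delta_{\Gamma(x,u)}+(1-\beta)\lambda\quad(x\ne o).
\]
We call the second branch a {\em reset}. Every row of $K$ dominates $(1-\beta)\lambda$, so \eqref{eq:mix} holds. Every policy has $\pi_P(z)=1/n$ and $\pi_P(o)=0$. The number of states is $n+1\le2\cdot61^J$, and it equals $93$ when $J=1$.

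\begin{theorem}\label{thm:lower}
Let $J,T\ge1$ be integers and let $\tau\ge1$. For every local strategy $\bd\gamma$ in $K_{J,\tau}$ there is $\bd f\in\cF^T$ such that
\[
R(\bd\gamma,\bd f)\ge\frac1{8000\,n^3}\min\Big\{\sqrt{\tau T},\;T^{1-\frac1{2J+2}}\Big\}.
\]
If $\bd\gamma$ is shift-invariant, then $\sqrt{\tau T}$ can be replaced by $\tau\sqrt T$. Both statements also hold for the stationarized regret.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The idea is as follows. At each junction a hidden comparator passes straight through the gate of one child. In the other child, the environment penalizes leaving, so a learner with small regret leaves with probability at most some small $\kappa$. A junction that cannot tell its children apart sends the agent into the slow one with constant probability. Hence a lap is slow for the agent and fast for the comparator.

Because the comparator's lap is fast, the penalty is just as effective at the gate of the enclosing ring. The delays therefore multiply, and the top ring supports noise of order $\kappa^{-J}$. The regret is then of order at least $\min\{\kappa T,\kappa^{-J}\sqrt T\}$ if $\tau$ is large. The rest of this section makes the construction precise.

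\subsection{From feedback to costs}

It is convenient to choose the feedback first and derive the costs from it, as in potential-based shaping \cite{Ng}.

\begin{lemma}\label{lem:real}
Let $P$ be a policy, and let $v,\Delta:\sX\to\Reals$ with $\ave{\pi_P,v}=0$. Define
\begin{equation}\label{eq:real}
Q(x,u)=v(x)+(u-p(x))\Delta(x),\qquad f=Q-Kv.
\end{equation}
Then $Q=Q_{P,f}$. Moreover, for every policy $P'$ and every state distribution $\mu$,
\[
\ave{\pi_{P'}\otimes P',f}=\sum_x\pi_{P'}(x)\big(p'(x)-p(x)\big)\Delta(x),\qquad
\ave{\mu\otimes P,f}=\ave{\mu-\mu K_P,v}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:real}.\end{proof}

\subsection{Selection without signaling}

The noise terms around a ring have to cancel, so we will give noise to at least three of its junctions or to none. The next lemma makes this choice without telling any junction about its hidden bit. In the application, $\cV_i$ is the information of junction $i$, $s_i$ is its bit, and $E_i$ is the event that it can be given noise.

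\begin{lemma}\label{lem:select}
On a probability space, let $\cV_i$ be $\sigma$-fields, $E_i$ events and $s_i$ binary random variables, $1\le i\le30$. Suppose that $2/5\le\Pb(s_i=1|\cV_i)\le3/5$ almost surely for each $i$. Using one additional independent uniform variable, one can define a random set $S\subseteq\{i:E_i\text{ occurs}\}$ such that
\begin{enumerate}
\item[(i)] either $S=\emptyset$ or $|S|\ge3$;
\item[(ii)] for each $i$, the event $\{i\in S\}$ is conditionally independent of $s_i$ given $\cV_i$;
\item[(iii)] $\Pb(S=\emptyset)\le\sum_i\Pb(E_i^c)$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:select}.\end{proof}

No independence between different junctions is assumed. The danger is contagion: excluding one junction to keep it uninformed may force the exclusion of others, and so on. We control it by a potential argument of the kind used for robustness of equilibria to incomplete information \cite{KM,Ui}.

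\subsection{The environment}\label{ssec:env}

Fix a local strategy. In the general case put $\tau^\star=\sqrt\tau$ and $\iota=0$. In the shift-invariant case put $\tau^\star=\tau$ and $\iota=1$. Let
\[
\kappa=T^{-\frac1{2J+2}},\qquad\sigma=\frac{\min\{\tau^\star,\kappa^{-J}\}}{4n^2},\qquad
\sigma_\ell=\sigma\kappa^{J-\ell},\qquad\theta=\frac1{80\sqrt T}.
\]
Since $\kappa^{-J}=\kappa\sqrt T$, we have $\sigma_0\le1/4$ and $\sigma\le\kappa\sqrt T$.

Draw an independent fair bit $s(x)$ for every junction $x$. Extend $s$ to a deterministic policy by setting $s(g_{i,u})=\one\{u=s(d_i)\}$ in every ring, and $s=0$ at the top gate, at $z$ and at $o$. The top ring is {\em live}. If $d_i$ is a junction of a live ring, then its child with gate $g_{i,1-s(d_i)}$ is also live. A gate or junction is live if its ring is. Every live state lies on a cycle of the map $x\mapsto\Gamma(x,s(x))$.

We generate random costs by simulating the learners; the agent's trajectory plays no part. In round $t$, the earlier feedback determines the policy $p=p_t$. We drop the index $t$ where possible. A live junction is {\em compliant} if $1/3\le p(x)\le2/3$. A live gate is compliant if $p(x)\le\kappa/2$ or if it is the top gate.

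The steps below declare some junctions {\em active} and assign numbers $b_t(x)$ and $\Delta_t(x)$ to each ring state. For a junction $x$, let $\cV_t(x)$ be the $\sigma$-field generated by its activity indicators and by $b_r(x),\Delta_r(x)$ in rounds $r\le t$.

\paragraph{Step 1: active sets, from depth $0$ upward.}
A live ring of depth $0$ is {\em ready} if its gate is compliant. For a ring of positive depth, apply Lemma~\ref{lem:select} conditionally on the ring being live. Take $\cV_i=\cV_{t-1}(d_i)$ and $s_i=s(d_i)$, and let $E_i$ be the event that $d_i$ is compliant and its live child is ready. The junctions indexed by $S$ are active. The ring is ready if $S\ne\emptyset$ and its gate is compliant. Junctions that are not live are inactive.

\paragraph{Step 2: noise directions, from the top downward.}
We choose a vector $\ba(x)\in\Reals^3$ for each ring state. It is zero except at active junctions and at the gates of their live children. If $x$ is an active junction of a ring of depth $\ell$, and $g'$ is the gate of its live child, we require
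\begin{equation}\label{eq:child}
|\ba(x)|=\sigma_\ell,\qquad(1-p(g'))\,\ba(g')=(2s(x)-1)\,\ba(x).
\end{equation}
In every ring of positive depth, with gate $g$, we require
\begin{equation}\label{eq:close}
\sum_{i=1}^{30}\big(s(d_i)-p(d_i)\big)\,\ba(d_i)=p(g)\,\ba(g).
\end{equation}
We then define vectors $\by(x)$, equal to zero at the top gate, such that for all ring states
\begin{equation}\label{eq:pot}
\by(\Gamma(x,u))=\by(x)+(u-p(x))\,\ba(x)\qquad\text{whenever }\Gamma(x,u)\ne x.
\end{equation}

\paragraph{Step 3: gaps.}
Independently of each other and of everything so far, draw $Z$ uniformly from the unit sphere in $\Reals^3$ and a uniform angle $\Theta$. For each ring state put
\[
\Theta_x=\Theta+\frac{\ave{Z,\by(x)}}{2\sigma^2},\qquad b(x)=2\sigma^2\sin\Theta_x,\qquad\xi(x)=\ave{Z,\ba(x)}\cos\Theta_x.
\]
Set $\Delta(x)=\xi(x)$, with three exceptions.
\begin{itemize}
\item At a live gate other than the top gate, $\Delta(x)=\xi(x)+1/4$.
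\item At a live junction that is not compliant, $\Delta(x)=\frac14\sgn(p(x)-\frac12)$. Here $\xi(x)=0$.
\item An active junction $x$ of the top ring is {\em biased} if $|C_{t-1}(x)|<9\sqrt T$, where $C_{t-1}(x)$ is the sum of $\sgn\Delta_r(x)$ over the earlier rounds in which $x$ was biased. For a biased junction let $m=\sigma|\cos\Theta_x|$ and $\vartheta=(1-2s(x))\theta$. Then $\Delta(x)$ is the image of $\xi(x)\in[-m,m]$ under the piecewise linear interpolation of $-m\mapsto-m$, $-\vartheta m\mapsto0$, $m\mapsto m$.
\end{itemize}

\paragraph{Step 4: costs.}
Put $v(x)=b(x)-2\iota\sigma^2\sin\Theta$ at ring states. Choose $v(z)$ so that $\ave{\pi_{P_t},v}=0$, and put $v(o)=\ave{\lambda,v}$. Let $\Delta(z)=\Delta(o)=0$, and define $f_t$ by \eqref{eq:real}.

\begin{lemma}\label{lem:env}
Steps 1--4 can be carried out in every round, and $f_t\in\cF$. For every junction $x$ and every $t$, conditionally on $x$ being live,
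\begin{equation}\label{eq:post}
2/5\le\Pb\big(s(x)=1\,\big|\,\cV_t(x)\big)\le3/5.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:env}.\end{proof}

Coupling variables with prescribed marginals so that their sum vanishes is the subject of joint mixability \cite{WW}. Releasing a hidden bit through a slowly moving posterior goes back to repeated games with incomplete information \cite{AM}.

\section{Upper bounds from explicit algorithms}\label{sec:upper}

\subsection{The value-function approach}

The exponential weights strategy of \cite{EvenDar,GRW} starts from the uniform policy and updates
\begin{equation}\label{eq:ew}
P_{t+1}(u|x)\propto P_t(u|x)\exp\big(-Q_{P_t,f_t}(x,u)/\rho\big).
\end{equation}
It is local and shift-invariant. The factor $\tau^2$ in \cite[Theorem~3]{GRW} arises from bounding the change of the policy uniformly over states. We instead use the fact that advantages have mean square $O(\tau)$ in steady state, an average-cost form of the variance bound in \cite{Azar}.

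\begin{theorem}\label{thm:ew}
Suppose that \eqref{eq:mix} holds and $|\sU|\ge2$. Let $H=1/(1-\beta)$ and $\rho=8H\sqrt{T/\log|\sU|}$. Then, for every $\bd f\in\cF^T$, the strategy \eqref{eq:ew} has regret at most $30\,\tau\sqrt{T\log|\sU|}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:ew}.\end{proof}

\subsection{A nonlocal strategy}

An unrestricted agent can follow one policy at a time, switch rarely, and walk to the right state after each switch. This is the method of \cite{CT}, adapted here to accommodate resets.

\begin{theorem}\label{thm:global}
For all $J$, $\tau$ and $T$, there is a strategy in $K_{J,\tau}$ whose regret is at most $10\,n\sqrt T$ for every $\bd f\in\cF^T$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:global}.\end{proof}

Combining the three theorems gives the following picture.

\begin{corollary}
Let $0<\eps<1/2$ and $J=\lceil1/(2\eps)\rceil$. The following hold in $K_{J,\tau}$, with constants depending only on $\eps$.
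\begin{enumerate}
\item The minimax regret is $O(\sqrt T)$ for all $\tau$.
\item The minimax regret over shift-invariant local strategies is $\Theta(\tau\sqrt T)$ for $1\le\tau\le T^{1/2-\eps}$.
\item The minimax regret over all local strategies is $\Omega(T^{1-\eps})$ for $\tau\ge T^{1-2\eps}$.
\end{enumerate}
\end{corollary}

\section{Conclusions}\label{sec:end}

Splitting an online MDP into one learning problem per state can raise the regret from order $\sqrt T$ to almost linear, and no choice of relaxations prevents this. For shift-invariant learners the optimal dependence on the mixing time is linear, even when the number of states is bounded.

Several questions remain. For learners that use the absolute size of the $Q$-values, our bounds leave a gap between $\sqrt{\tau T}$ and $\tau\sqrt T$. Our state space is exponential in $1/\eps$, and we have not tried to optimize it or the constants. Finally, as in \cite{GRW}, each mixed action is a function of the past $Q$-values at its state. Theorem~\ref{thm:lower} does not cover learners that exchange further quantities, as in \cite{LT,SCM}, or strategies whose $Q$-functions depend on random seeds hidden from the environment.

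\appendix

\section{Proof of Lemma~\ref{lem:real}}\label{app:real}

By invariance, $\ave{\pi_{P'}\otimes P',Kv}=\ave{\pi_{P'},v}$. Averaging \eqref{eq:real} under $\pi_{P'}\otimes P'$ therefore gives the first identity. Taking $P'=P$ shows that $\ave{\pi_P\otimes P,f}=0$. Since $\sum_uP(u|x)Q(x,u)=v(x)$, all three conditions in \eqref{eq:poisson} hold. The same equality gives $\ave{\mu\otimes P,f}=\ave{\mu,v}-\ave{\mu K_P,v}$.

\section{Proof of Lemma~\ref{lem:select}}\label{app:select}

For events $B_i\in\cV_i$, define
\[
N=\sum_i\one_{B_i\cap E_i},\qquad G=\{N\ge6\},\qquad\Psi=\E\Big[(N-5)_+-\tfrac45\sum_i\one_{B_i}\Big].
\]
Start with every $B_i$ equal to the whole space. Then
\[
\Psi\ge30-\sum_i\Pb(E_i^c)-5-24=1-\sum_i\Pb(E_i^c).
\]
Now visit the indices cyclically, infinitely often. On visiting $i$, remove from $B_i$ the event
\[
A=B_i\cap\{\Pb(E_i\cap G|\cV_i)<4/5\}\in\cV_i,
\]
and update $N$ and $G$. This changes $\Psi$ by $\frac45\Pb(A)-\Pb(A\cap E_i\cap G)\ge0$, where $G$ is taken before the update.

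The events $B_i$ and $G$ decrease, and we pass to their limits. By bounded convergence, the limits still satisfy the lower bound on $\Psi$, and
\begin{equation}\label{eq:fixed}
\Pb(E_i\cap G|\cV_i)\ge4/5\quad\text{almost surely on }B_i.
\end{equation}
On $G$, the integrand of $\Psi$ is at most $N-5-\frac45N\le1$. Off $G$, it is at most $0$. Hence $\Pb(G)\ge\Psi\ge1-\sum_i\Pb(E_i^c)$.

Let $q_i=\Pb(E_i\cap G|\cV_i,s_i)$. By \eqref{eq:fixed} and the hypothesis, $1-q_i\le(1/5)/(2/5)=1/2$ on $B_i$. Put $w_i=1/(2q_i)\in[1/2,1]$ on $B_i\cap E_i\cap G$, and $w_i=0$ elsewhere. Then $\sum_iw_i\ge3$ on $G$, and all $w_i$ vanish off $G$.

Lay half-open intervals of lengths $w_1,\dots,w_{30}$ end to end. Let $S$ index those that meet $W+\mathbb Z$, where $W$ is independent and uniform on $[0,1]$. Then $|S|\ge3$ on $G$ and $S=\emptyset$ off $G$, which proves (i) and (iii). Given everything except $W$, index $i$ is selected with probability $w_i$. Hence $\Pb(i\in S|\cV_i,s_i)=\frac12\one_{B_i}$. This is $\cV_i$-measurable, which proves (ii).

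\section{Proof of Lemma~\ref{lem:env}}\label{app:env}

Whether a junction $x$ is live depends only on bits of enclosing rings, so \eqref{eq:post} holds at $t=0$. Suppose that rounds $1,\dots,t-1$ have been constructed and satisfy \eqref{eq:post}. Then Lemma~\ref{lem:select} applies in Step~1.

\paragraph{The vectors exist.}
Consider a ring of depth $\ell$ whose gate $g$ has already received its vector. If $\ba(g)\ne0$, then the parent junction is active, so the ring is ready and $p(g)\le\kappa/2\le1/2$. By \eqref{eq:child}, in all cases
\begin{equation}\label{eq:leak}
|p(g)\,\ba(g)|\le\sigma_\ell.
\end{equation}
Let $\ell\ge1$. If the ring has no active junction, then $\ba(g)=0$ and \eqref{eq:close} is trivial.

Otherwise it has at least three active junctions, each with $|s(x)-p(x)|\in[1/3,2/3]$. Consider the lengths $\sigma_\ell|s(x)-p(x)|$ of these junctions together with $|p(g)\ba(g)|$. By \eqref{eq:leak}, none exceeds the sum of the others. They are therefore the sides of a closed, possibly degenerate, polygon. Rotating it gives a solution of \eqref{eq:close} with $|\ba(x)|=\sigma_\ell$ at active junctions. To make the choice measurable, take the lexicographically least solution. Then \eqref{eq:child} determines the vectors at the children's gates.

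We define $\by$ downward as well. Given $\by(g)$ in a ring of positive depth, put
\begin{gather*}
\by(d_1)=\by(g)-p(g)\ba(g),\qquad\by(g_{i,u})=\by(d_i)+(u-p(d_i))\ba(d_i),\\
\by(d_{i+1})=\by(g_{i,s(d_i)}).
\end{gather*}
By \eqref{eq:close}, this is consistent with $d_{31}=g$. It remains to check \eqref{eq:pot} for action $1$ at gates. At the top gate and at $g_{i,s(d_i)}$ it holds because $\ba=0$ there. At $g'=g_{i,1-s(d_i)}$ we have
\[
\by(d_{i+1})-\by(g')=(2s(d_i)-1)\ba(d_i)=(1-p(g'))\ba(g').
\]
Each edge changes $\by$ by at most $\sigma$, so $|\by(x)|\le n\sigma$.

\paragraph{The costs are bounded.}
In Step~3, $|\Delta(x)-\xi(x)|\le\max\{1/4,\sigma\theta\}=1/4$. Let $x$ be a ring state and $x'=\Gamma(x,u)$. We claim that
\begin{equation}\label{eq:taylor}
|v(x)+(u-p(x))\xi(x)-v(x')|\le1/4.
\end{equation}
If $x'\ne x$, use \eqref{eq:pot} and Taylor's formula for $y\mapsto2\sigma^2\sin(\Theta+y/(2\sigma^2))$. The increment is at most $\sigma$ and the second derivative is at most $1/(2\sigma^2)$ in absolute value, so the remainder is at most $1/4$. If $x'=x$, then $x$ is a gate of depth $0$ and $u=0$, and \eqref{eq:leak} bounds the left side by $\sigma_0\le1/4$.

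At ring states, $|v|\le2\sigma^2$ if $\iota=0$, and $|v|\le|\by|\le n\sigma$ if $\iota=1$. Since $\pi_{P_t}(z)=1/n$, the values at $z$ and $o$ are at most $n$ times these bounds. By the choice of $\sigma$, $\|v\|_\infty\le\tau/4$ in both cases. For $x\ne o$,
\[
f_t(x,u)=\big[v(x)+(u-p(x))\Delta(x)-v(x')\big]+(1-\beta)\big[v(x')-\ave{\lambda,v}\big].
\]
The first term is zero at $z$, and at ring states its absolute value is at most $1/2$ by \eqref{eq:taylor}. The second is at most $1/2$ in absolute value because $1-\beta\le1/\tau$. Also $f_t(o,u)=0$. Hence $f_t\in\cF$.

\paragraph{The bits stay hidden.}
Condition on the junction $x$ being live, and set $C_t(x)=0$ outside the top ring. We show that the posterior odds satisfy
\begin{equation}\label{eq:odds}
\frac{\Pb(s(x)=0|\cV_t(x))}{\Pb(s(x)=1|\cV_t(x))}=\Big(\frac{1+\theta}{1-\theta}\Big)^{C_t(x)}.
\end{equation}
This holds at $t=0$. By Lemma~\ref{lem:select}(ii), learning whether $x$ is active in round $t$ does not change the odds.

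Now condition on everything before Step~3, including $s$. The angle $\Theta_x$ is uniform and independent of $Z$. If $x$ is inactive, then $\ave{Z,\ba(x)}=0$. If $x$ is active at depth $\ell$, then $\ave{Z,\ba(x)}$ is uniform on $[-\sigma_\ell,\sigma_\ell]$, because every projection of $Z$ on a unit vector is uniform on $[-1,1]$.

Moreover, $p_t(x)$ is $\cV_{t-1}(x)$-measurable. Indeed, by Lemma~\ref{lem:real} the feedback at $x$ in round $r$ is $b_r(x)+(u-p_r(x))\Delta_r(x)$, up to a constant that is present only when the strategy is shift-invariant.

So if $x$ is not biased, the law of $(b_t(x),\Delta_t(x))$ is determined by $\cV_{t-1}(x)$ and the activity indicator, and the odds do not change. If $x$ is biased, then given $\Theta_x$ the modulus $|\Delta_t(x)|$ is uniform on $[0,m]$. The sign is independent of both and is positive with probability $(1+\vartheta)/2$. Bayes' rule now gives \eqref{eq:odds}.

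Finally, $|C_t(x)|\le10\sqrt T$ and $\log\frac{1+\theta}{1-\theta}\le3\theta$. The log-odds are thus at most $3/8<\log(3/2)$ in absolute value. This proves \eqref{eq:post} and completes the induction.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\bd f$ be the random sequence of Section~\ref{ssec:env}. By Lemma~\ref{lem:real} and induction, running the strategy on any realization of $\bd f$ reproduces the simulated policies. It is therefore enough to bound $\E R(\bd\gamma,\bd f)$ from below. Comparing with the policy $s$ and using Lemma~\ref{lem:real}, we get
\begin{equation}\label{eq:decomp}
R(\bd\gamma,\bd f)\ge\sum_{t=1}^T\ave{\mu_t-\mu_tK_{P_t},v_t}+\sum_{t=1}^T\sum_x\pi_s(x)\big(p_t(x)-s(x)\big)\Delta_t(x).
\end{equation}
For the stationarized regret the first sum is absent. In any case it has mean zero, because $\mu_t$ and $P_t$ are determined by earlier rounds and $v_t$ has mean zero over the fresh angle $\Theta$.

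\paragraph{The comparator's weights.}
Only live states contribute to the second sum. We claim that, on the event that $x$ is live, $\pi_s(x)$ equals a deterministic number $\omega_x\ge1/n$.

Exchanging the two children of a junction, together with its two action labels, is an automorphism of the MDP. The event that $x$ is live fixes the bits of those junctions that have $x$ inside one of their children. Two assignments that agree on these bits are related by exchanges at other junctions, performed from the top down, and these exchanges fix $x$. So $\pi_s(x)$ is constant on the event.

For the lower bound, $\pi_s$ is a mixture of the images of $\lambda$ under iterates of $x\mapsto\Gamma(x,s(x))$, with weights $(1-\beta)\beta^j$, $j\ge0$. A live state lies on a cycle of this map, so each image gives it mass at least $1/n$. This proves the claim.

It follows that $\E R\ge\sum_t\sum_x\omega_xr_t(x)$, where the inner sum is over ring states and
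\[
r_t(x)=\E\big[(p_t(x)-s(x))\Delta_t(x)\big].
\]

\paragraph{The contribution of each state.}
Given everything before Step~3, $\xi_t(x)$ has mean zero. So only the three exceptions in that step contribute to $r_t(x)$.
\begin{itemize}
\item A live gate other than the top gate has $s(x)=0$ and contributes $p_t(x)/4\ge0$. This is at least $\kappa/8$ if the gate is not compliant.
\item A live junction that is not compliant contributes at least $\frac14(\frac23-\frac35)=\frac1{60}$ in conditional expectation given $\cV_{t-1}(x)$, by \eqref{eq:post}.
\item For a biased junction, the conditional mean of $\Delta_t(x)$ is $\frac12\vartheta\sigma\,\E|\cos\Theta|$. Since $(p_t(x)-s(x))(1-2s(x))\ge1/3$ and $\E|\cos\Theta|\ge1/2$, it contributes at least $\sigma\theta/12$.
\end{itemize}
In particular, every $r_t(x)$ is nonnegative. Let $D_t$ be the expected number of live states that are not compliant in round $t$. Then
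\begin{equation}\label{eq:gain}
\sum_xr_t(x)\ge\frac\kappa{60}D_t+\frac{\sigma\theta}{12}\,\Pb(\text{some junction is biased in round }t).
\end{equation}

\paragraph{The probability of a biased junction.}
By Lemma~\ref{lem:select}(iii), the probability that a ring of positive depth is live and has no active junction is at most
\[
\E\big[\#\{\text{its live noncompliant junctions}\}+\#\{\text{their live children that are not ready}\}\big],
\]
where the second count ranges over the children of all thirty junctions. A live ring that is not ready has a noncompliant gate, or has positive depth and no active junction. By induction on the depth, the top ring has no active junction with probability at most $D_t$.

For a junction $x$ of the top ring, $C_t(x)$ is the sum of a drift of size at most $\theta T\le\sqrt T$ and a martingale of variance at most $T$. By the maximal inequality, $|C_t(x)|$ ever reaches $9\sqrt T$ with probability at most $1/64$. Hence the probability in \eqref{eq:gain} is at least $1-D_t-30/64\ge1/2-D_t$.

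Since $\sigma\le\kappa\sqrt T$, we have $\sigma\theta/12\le\kappa/60$. So \eqref{eq:gain} is at least $\sigma\theta/24$, whatever the value of $D_t$. Summing over $t$,
\[
\E R(\bd\gamma,\bd f)\ge\frac{T\sigma\theta}{24n}=\frac{\sigma\sqrt T}{1920\,n}
=\frac1{7680\,n^3}\min\Big\{\tau^\star\sqrt T,\;T^{1-\frac1{2J+2}}\Big\}.
\]

\section{Proof of Theorem~\ref{thm:ew}}\label{app:ew}

We have $1\le H\le2\tau$. If $T<16H^2\log|\sU|$, the trivial bound $2T\le8H\sqrt{T\log|\sU|}$ suffices. Assume otherwise, so that $\rho\ge32H^2$.

Fix $P$ and $f\in\cF$. Let $Q,v$ solve \eqref{eq:poisson}, and put $A=Q-v$. Writing $f_P(x)=\sum_uP(u|x)f(x,u)$, we have $v(x)=\sum_{j\ge0}\ave{(\delta_x-\pi_P)K_P^j,f_P}$. By \eqref{eq:mix}, $|v(x)|\le2H$ and $|v(x)-v(x')|\le2H$. Therefore $Q(x,\cdot)$ has range at most $4H$, and $|A|\le4H$.

Since $|Q-Kv|\le2$, we also have $Q^2\le(Kv)^2+12H\le K(v^2)+12H$. By invariance of $\pi_P$,
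\begin{equation}\label{eq:var}
\ave{\pi_P\otimes P,A^2}=\ave{\pi_P\otimes P,Q^2}-\ave{\pi_P,v^2}\le12H.
\end{equation}

Write $\pi_t=\pi_{P_t}$ and $d=\|\pi_{t+1}-\pi_t\|_1$. Let $A$ and $A'$ be the advantages under $P_t$ of the costs $f_t$ and $f'(x,u)=\sgn(\pi_{t+1}(x)-\pi_t(x))$, respectively. Averaging the Poisson equation for $f'$ gives $d=\ave{\pi_{t+1}\otimes P_{t+1},A'}$.

The update \eqref{eq:ew} multiplies $P_t$ by $e^{-A/\rho}$ and divides by a normalizer, which is at least $1$ by Jensen's inequality. Also $A'(x,\cdot)$ is centered under $P_t(\cdot|x)$, and $|e^{-A/\rho}-1|\le2|A|/\rho$ because $|A|\le\rho$. Therefore
\[
\sum_uP_{t+1}(u|x)A'(x,u)\le\frac2\rho\sum_uP_t(u|x)\,|A(x,u)A'(x,u)|\le\frac{w(x)}\rho,
\]
where $w(x)=\sum_uP_t(u|x)\big(A(x,u)^2+A'(x,u)^2\big)$. We have $0\le w\le32H^2$, and $\ave{\pi_t,w}\le24H$ by \eqref{eq:var}. Thus
\[
d\le\ave{\pi_{t+1},w}/\rho\le(24H+16H^2d)/\rho,
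\]
which gives $d\le48H/\rho$.

By \eqref{eq:mix}, $\|\mu_{t+1}-\pi_{t+1}\|_1\le\beta\|\mu_t-\pi_t\|_1+48H/\rho$. So the regret exceeds the stationarized regret by at most
\[
\sum_t\|\mu_t-\pi_t\|_1\le2H+48H^2T/\rho.
\]
By \eqref{eq:poisson}, the stationarized regret against a policy $P$ equals
\[
\sum_x\pi_P(x)\sum_t\ave{P_t(\cdot|x)-P(\cdot|x),Q_{P_t,f_t}(x,\cdot)}.
\]
Exponential weights on $N$ experts, with rate $1/\rho$ and losses of range $L$ in each round, has regret at most $\rho\log N+L^2T/(8\rho)$ \cite[Theorem~2.2]{PLG}. Taking $L=4H$, we obtain
\[
R\le\rho\log|\sU|+\frac{50H^2T}\rho+2H=14.25\,H\sqrt{T\log|\sU|}+2H\le15H\sqrt{T\log|\sU|}.
\]
The last step uses $\sqrt{T\log|\sU|}\ge4\log2$.

\section{Proof of Theorem~\ref{thm:global}}\label{app:global}

Suppose first that the agent is told when a reset has occurred. An {\em expert} is a pair consisting of a deterministic policy and a ring state $x_0$. At time $2$, the expert starts at $z$ if $X_2=z$, and at $x_0$ otherwise. It then follows its policy, and it is reset at the same times and to the same states as the agent. There are $N\le n2^n\le e^n$ experts, since the action at $o$ is irrelevant.

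The minimum in the definition of regret is attained by a deterministic policy $P$ \cite{Puterman}. If $x_0$ is drawn from $\pi_P$ conditioned on the ring states, the corresponding expert is stationary from time $2$ on, because $\Pb(X_2=z)=1/n=\pi_P(z)$. So the expected cost of the best expert in rounds $2,\dots,T$ is at most the steady-state cost of $P$ in those rounds.

Run exponential weights with rate $\eta=1/(3\sqrt T)$ on the experts' realized costs. Given the resets, its regret is at most $n/\eta+\eta T/2$. Its distributions satisfy $q_{t+1}\ge e^{-2\eta}q_t$. As in \cite{Geulen}, we can therefore maintain a current expert with law $q_t$ that changes with probability at most $2\eta$ per round.

The graph of ring states is strongly connected and has a self-loop. Hence any two ring states are joined by a walk of exactly $2n$ steps. At time $2$ and after each change of expert, the agent takes such a walk to the state that the expert will occupy $2n$ steps later if there is no reset. A reset brings the two together at once, and the agent is at $z$ exactly when the experts are. Once they are together, the agent copies the expert.

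Each walk costs at most $4n$ relative to the expert, and round $1$ adds at most $2$ to the regret. Thus
\[
R\le2+\frac n\eta+\frac{\eta T}2+4n(1+2\eta T)\le10\,n\sqrt T.
\]

Finally, let $P_t(\cdot|x)$ be the conditional law of $U_t$ given $X_t=x$ in this process. It depends only on $f_1,\dots,f_{t-1}$. By induction on $t$, the strategy $(P_t)$ gives each pair $(X_t,U_t)$ the same law as the process above \cite{DS}. It therefore has the same regret, and it does not need to observe the resets.

\end{document}
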